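# Constant Price of Anarchy without Overcharging for Symmetric Network Cost-Sharing Games with Concave Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study resource-aware cost-sharing protocols for symmetric network games with non-decreasing concave costs. The designer knows the network and a finite universe of players, but not which players are present. For directed acyclic graphs, Christodoulou, Gkatzelis, Latifian and Sgouritsa (EC 2020) used overcharging to obtain a pure price of anarchy (PoA) of $2+\varepsilon$, and of $1+\varepsilon$ with at least two players. They asked whether a budget-balanced protocol can have constant PoA. Our main result answers this question: a stable, budget-balanced protocol has PoA at most $29/4$ on every directed or undirected graph. We then strengthen their theorem in two ways, both with overcharging. On every graph, we obtain a PoA of $2$, and of exactly $1$ with at least two players. On directed acyclic graphs, a third protocol has PoA at most $\sqrt2+\varepsilon$.

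## 1 Introduction

In a network cost-sharing game [1, 2], each player selects a path between two terminals, and each edge generates a cost that depends on its number of users. A protocol divides this cost among those users. Since players choose paths to minimize their own charges, the protocol determines which outcomes are equilibria. The designer wants equilibria to exist and wants all of them to be cheap.

We consider *symmetric* games, in which all players have the same terminals, with *concave* costs. Here an optimal solution sends everybody along one path, but the right path depends on the number of players. A *resource-aware* protocol [4, 5] does not know that number. It knows the graph and the cost functions, while each edge observes only its own users. An edge with ten users cannot tell whether they are the whole population or one of many groups scattered over the network.

Christodoulou, Gkatzelis, Latifian and Sgouritsa [3] overcame this difficulty on directed acyclic graphs (DAGs). Their main theorem states that the Never-Walk-Alone protocol has PoA at most $2+\varepsilon$, and at most $1+\varepsilon$ when two or more players are present.

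**Overcharging.** Never-Walk-Alone may collect more than an edge costs, and the excess counts toward the social cost. For budget-balanced protocols, which always collect the exact cost, the positive result of [3] for concave costs requires series-parallel graphs and strict concavity. The same paper proves a lower bound of $\Omega(\sqrt n/\log^2 n)$ for $n$ players on DAGs, for a class called static-share leader-based protocols. It leaves open whether some other budget-balanced protocol, leader-based or not, has constant PoA.

### 1.1 Our Results

All our results concern pure Nash equilibria of symmetric games with non-decreasing concave costs. All our protocols are resource-aware, use non-negative shares, and always admit an equilibrium. As in the Never-Walk-Alone construction, the universe of potential players is finite.

Our main result, for **budget-balanced protocols**, is a leader-based protocol with PoA at most $29/4$ (Section 4). This settles the question of [3]. The graph may be undirected or contain directed cycles. In fact, the common strategy set may be any family of edge sets, and the result extends to a countably infinite universe.

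We then turn to **protocols with overcharging**. Section 5 removes both acyclicity and $\varepsilon$ from the main theorem of [3]. Section 6 lowers its PoA on DAGs from $2+\varepsilon$ to $\sqrt2+\varepsilon$.

| Protocol | Graphs | Overcharging | PoA at most | Additional guarantee |
|---|---|---|---|---|
| [3, Theorem 10] | DAGs | yes | $2+\varepsilon$ | $1+\varepsilon$ for $n\ge2$ |
| Theorem 6 | all | no | $29/4$ | |
| Theorem 11 | all | yes | $2$ | exactly $1$ for $n\ge2$ |
| Theorem 15 | DAGs | yes | $\sqrt2+\varepsilon$ | $1+\varepsilon$ for $n\ge4$ |

These are three different protocols. The last one improves the worst case over all $n$, but its guarantee for $n\in\{2,3\}$ is weaker than that of [3]. We do not show that $29/4$ or $\sqrt2$ is optimal.

## 2 Related Work

The closest work is [3], whose model we adopt. It builds on Christodoulou, Gkatzelis and Sgouritsa [4], who obtained a budget-balanced protocol with PoA $1$ for parallel links with strictly concave costs. Both papers discourage the use of an unwanted edge by charging its whole cost to one user, as we do in Section 4. Section 6 modifies Never-Walk-Alone and reuses its argument against equilibria with several paths.

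Chen, Roughgarden and Valiant [2] initiated the design of protocols for network cost sharing. Von Falkenhausen and Harks [7] studied it for resource selection with general costs. Christodoulou and Sgouritsa [5] introduced protocols that know the network but not the players.

Later work handles broader cost classes by combining overcharging with information about the players. Gkatzelis, Pountourakis and Sgouritsa [9] treat parallel links with two known participants or known arrival probabilities. Gkatzelis, Kollias, Sgouritsa and Tan [8] treat series-parallel graphs with a predicted number of players. Both papers aim at the slowly changing outcome of an online algorithm instead of the optimum. Section 4 shares this idea, but our target must also be stable under budget-balanced charges, so we construct it differently. Bounding a player's cost by letting her copy another player is a standard device in symmetric cost-sharing games; see, for example, [6].

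## 3 Preliminaries

Let $G=(V,E)$ be a directed or undirected graph with distinct terminals $s$ and $t$. Let $\mathcal P\neq\emptyset$ be the set of simple $s$–$t$ paths, viewed as edge sets. Sections 3–5 use no graph structure, so there $\mathcal P$ may be any non-empty family of subsets of a finite set $E$. We still call its members paths.

Each edge has a non-decreasing concave cost function $c_e:\mathbb Z_{\ge0}\to\mathbb R_{\ge0}$ with $c_e(0)=0$. Hence $c_e(\ell)/\ell$ is non-increasing, and in particular $c_e(\ell)\le\ell c_e(1)$. For $X\subseteq E$ we write $c(X,\ell)=\sum_{e\in X}c_e(\ell)$.

**Players and Priorities.** There is a universe of $M$ players with a fixed priority order. An instance consists of $n\ge1$ of them, whom we name $1,\dots,n$ from highest to lowest priority. In a profile $\mathbf S=(S_1,\dots,S_n)\in\mathcal P^n$, the *load* $\ell_e$ is the number of users of $e$. The user of highest priority is the *leader* of $e$, and the others are its *followers*. The cost of the profile is $C(\mathbf S)=\sum_e c_e(\ell_e)$.

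**Protocols.** A resource-aware protocol assigns a share $\xi_{ie}(\mathbf S)\ge0$ to every user $i$ of $e$. The share may depend on the network, the cost functions and the universe, but it depends on $\mathbf S$ only through the set of users of $e$. The shares on $e$ must sum to at least $c_e(\ell_e)$. The protocol is *budget-balanced* if equality always holds, and it *overcharges* otherwise. Player $i$ pays $\xi_i(\mathbf S)=\sum_{e\in S_i}\xi_{ie}(\mathbf S)$, and the total charge is $\hat C(\mathbf S)=\sum_i\xi_i(\mathbf S)$.

Following [3], a protocol is *leader-based* if the leader's share depends only on the edge and its load, and the followers split the rest equally.

**Equilibria and Price of Anarchy.** A profile is a (pure Nash) *equilibrium* if no player can lower her payment by changing her path. A protocol is *stable* if every instance has an equilibrium. Its PoA is at most $\beta$ if every equilibrium $\mathbf S$ of every instance satisfies $\hat C(\mathbf S)\le\beta\min_{\mathbf S'}C(\mathbf S')$.

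**Optimal Paths.** Let $\phi(\ell)=\min_{P\in\mathcal P}c(P,\ell)$, and fix a minimizer $\mathrm{OPT}(\ell)$. The function $\phi$ is non-decreasing. The next fact is Lemma 1 of [3]; we include a proof that applies to any family $\mathcal P$.

**Lemma 1.** *The minimum cost of a profile with $n$ players is $\phi(n)$.*

*Proof.* Placing everybody on $\mathrm{OPT}(n)$ costs $\phi(n)$. Conversely, every profile satisfies
$$C(\mathbf S)=\sum_{i=1}^n\sum_{e\in S_i}\frac{c_e(\ell_e)}{\ell_e}\ge\sum_{i=1}^n\frac{c(S_i,n)}{n}\ge\phi(n).\qquad\square$$

## 4 General Graphs without Overcharging

Our budget-balanced protocol is specified by one target path for each load. Section 4.1 bounds the cost of its equilibria in terms of the union of these paths. Section 4.2 chooses paths that are equilibria and whose union is cheap.

### 4.1 Plans and Their Equilibria

**Definition 2** (Plan, Footprint). A *plan* is a sequence of paths $P_1,\dots,P_M$. Let
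$$u_e(n)=\max\{c_e(\ell):2\le\ell\le n,\ e\in P_\ell\},$$
where the maximum of the empty set is $0$. The *footprint* of the plan at $n$ is $U(n)=\sum_e u_e(n)$.

The footprint counts an edge once, however many paths of the plan contain it.

**Stay-on-Plan Protocol.** Suppose edge $e$ has load $\ell\ge1$. If $e\in P_\ell$, every user pays $c_e(\ell)/\ell$. Otherwise the leader pays $c_e(\ell)$ and the followers pay nothing.

This protocol is resource-aware, leader-based and budget-balanced. It may have equilibria that use several paths, but the next lemma bounds their cost as well.

**Lemma 3.** *For any plan, every equilibrium $\mathbf S$ with $n$ players satisfies $C(\mathbf S)\le\phi(n)+U(n)$.*

*Proof.* If player 1 moves to $\mathrm{OPT}(n)$, she pays at most $c_e(n)$ on each of its edges. Thus $\xi_1(\mathbf S)\le\phi(n)$.

Now let $1\le j<n$, and suppose player $j+1$ moves to $S_j$. Each edge $e\in S_j$ then has a load $\ell'$ with $\max\{2,\ell_e\}\le\ell'\le n$. Player $j+1$ is a follower on $e$, because player $j$ also uses it. If $e\notin P_{\ell'}$, she pays nothing there. If $e\in P_{\ell'}$, she pays $c_e(\ell')/\ell'\le u_e(n)/\ell_e$. The equilibrium condition therefore gives
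$$\xi_{j+1}(\mathbf S)\le\sum_{e\in S_j}\frac{u_e(n)}{\ell_e}.$$
An edge $e$ belongs to at most $\ell_e$ of the paths $S_1,\dots,S_{n-1}$. Summing over $j$, players $2,\dots,n$ pay at most $U(n)$ in total. By budget balance, $C(\mathbf S)$ is the sum of all payments. $\square$

### 4.2 A Budget-Balanced Protocol with Constant Price of Anarchy

To keep the footprint small, the plan should avoid changing edges for a small saving. To be stable, it must drop any part that a single player could profitably bypass. We meet both requirements by building the plan from large loads down to small ones. New edges carry a surcharge, which is capped according to what a lone player would pay for them.

**The Plan.** Let $m=\lfloor\log_2M\rfloor$ and $R_{m+1}=\emptyset$. For $i=m,m-1,\dots,0$, put $k=2^i$ and define
$$
w^i_e=\begin{cases}4c_e(k)&\text{if }e\in R_{i+1},\\[2pt] \min\{5c_e(k),\ 4k\,c_e(1)\}&\text{otherwise.}\end{cases}
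$$
Let $R_i$ be a path that minimizes $w^i(R)=\sum_{e\in R}w^i_e$. Set $P_\ell=R_i$ whenever $2^i\le\ell<2^{i+1}$.

Since $c_e(k)\le kc_e(1)$, every edge satisfies
$$4c_e(k)\le w^i_e\le\min\{5c_e(k),\ 4k\,c_e(1)\}.\tag{1}$$

**Lemma 4.** *With this plan, the profile in which all $n$ players use $P_n$ is an equilibrium.*

*Proof.* Let $k=2^i\le n<2^{i+1}$, so that $P_n=R_i$. A player who moves to a path $Q$ keeps her shares on $Q\cap R_i$. She saves $c(R_i\setminus Q,n)/n$, and she pays an additional $c(Q\setminus R_i,1)$. By (1) and the minimality of $R_i$,
$$\frac{c(R_i\setminus Q,n)}{n}\le\frac{c(R_i\setminus Q,k)}{k}\le\frac{w^i(R_i\setminus Q)}{4k}\le\frac{w^i(Q\setminus R_i)}{4k}\le c(Q\setminus R_i,1).$$
So the move is not profitable. $\square$

**Lemma 5.** *This plan satisfies $U(n)\le\frac{25}{4}\phi(n)$ for every $n\le M$.*

*Proof.* As $U(1)=0$, assume $n\ge2$ and let $I=\lfloor\log_2n\rfloor\ge1$.

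We begin with an inequality for a single edge. For even $k\ge2$, the slope of $c_e$ between $k$ and $2k$ is at most its slope between $k/2$ and $k$. This gives $c_e(2k)\le3c_e(k)-2c_e(k/2)$, and hence
$$c_e(2k)+4c_e(k/2)\le3c_e(k)+2c_e(k/2)\le5c_e(k).$$
The left-hand side is also at most $2kc_e(1)+2kc_e(1)$. Therefore
$$c_e(2k)+4c_e(k/2)\le\min\{5c_e(k),\ 4k\,c_e(1)\}.\tag{2}$$

Fix $1\le i<I$. Apply (2) with $k=2^i$ to the edges of $R_i\setminus R_{i+1}$, and use $4c_e(2^{i-1})\le w^i_e$ on $R_i\cap R_{i+1}$. Since $R_{i+1}$ is a path and $R_i$ minimizes $w^i$, we obtain
$$c(R_i\setminus R_{i+1},2^{i+1})+4c(R_i,2^{i-1})\le w^i(R_i)\le w^i(R_{i+1})=4c(R_{i+1},2^{i}).$$
These inequalities telescope to
$$\sum_{i=1}^{I-1}c(R_i\setminus R_{i+1},2^{i+1})\le4c(R_I,2^{I-1}).\tag{3}$$

If $u_e(n)>0$, let $i$ be the largest index in $\{1,\dots,I\}$ with $e\in R_i$. Then $u_e(n)\le c_e(2^{i+1})$, and either $i=I$ or $e\in R_i\setminus R_{i+1}$. Using (3), (2) and (1) in this order,
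$$U(n)\le c(R_I,2^{I+1})+4c(R_I,2^{I-1})\le5c(R_I,2^I)\le\tfrac54\,w^I(R_I).$$
Finally, the minimality of $R_I$ and (1) give $w^I(R_I)\le w^I(\mathrm{OPT}(2^I))\le5\phi(2^I)\le5\phi(n)$. $\square$

**Theorem 6.** *For symmetric games with non-decreasing concave costs on any directed or undirected graph, the Stay-on-Plan protocol with the plan above is stable and budget-balanced, and its PoA is at most $29/4$. The same holds for any common strategy family $\mathcal P$.*

*Proof.* Lemma 4 gives stability. By Lemmas 3 and 5, every equilibrium costs at most $(1+25/4)\phi(n)$. By Lemma 1, $\phi(n)$ is the optimal cost. $\square$

**Remark 7.** On a graph, the plan is found by $\lfloor\log_2M\rfloor+1$ shortest-path computations.

A protocol with the same guarantees also exists for a countably infinite universe. Call a sequence of paths $(R_0,\dots,R_I)$ *valid* if the conclusions of Lemmas 4 and 5 hold for it for all $n<2^{I+1}$. Taking $M=2^{I+1}-1$ shows that valid sequences of every length exist. Prefixes of valid sequences are valid, and $\mathcal P$ is finite. König's lemma thus yields an infinite sequence whose prefixes are all valid, and Lemma 3 applies to the resulting plan.

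## 5 General Graphs with Overcharging

Never-Walk-Alone relies on positive edge weights under which all paths with the same endpoints have equal length. Such weights need not exist once the graph has cycles.

We instead charge each user according to her rank on the edge. Roughly, the higher-priority half of the users pay very little, and their shares grow geometrically as priority decreases. We tune the ratio so that whenever a player refuses to follow her predecessors, her immediate predecessor prefers to follow her.

**Ladder Protocol.** Let $\delta=1/(6M^2)$, and let $\kappa_b=2-b/M^2\in(1,2]$ for $0\le b<M$. Call a pair $(e,\ell)$ *regular* if $\ell\ge2$ and $e\in\mathrm{OPT}(\ell)$. Consider a player who shares $e$ with $a$ users of higher priority and $b$ users of lower priority, so that the load is $\ell=a+b+1$. She pays
$$
x_e(a,b)=\begin{cases}
\kappa_b\,\delta^{\,b-a}\,c_e(1)&\text{if }a<b,\\[3pt]
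\dfrac{c_e(\ell)-\sigma_e(\ell)}{\lceil\ell/2\rceil}&\text{if }a\ge b\text{ and }(e,\ell)\text{ is regular},\\[8pt]
\kappa_b\,c_e(1)&\text{if }a=b\text{ and }(e,\ell)\text{ is not regular},\\[3pt]
3c_e(\ell)&\text{if }a>b\text{ and }(e,\ell)\text{ is not regular}.
\end{cases}
$$
Here $\sigma_e(\ell)$ is the sum of the $\lfloor\ell/2\rfloor$ shares given by the first case. Since $\sigma_e(\ell)\le M\delta c_e(1)\le c_e(1)/2$, all shares are non-negative.

On a regular pair the shares sum to exactly $c_e(\ell)$. A lone user pays $2c_e(1)$. In every other case the lowest-priority user pays $3c_e(\ell)$. The cost is therefore always covered.

Call an edge *costly* if $c_e(1)>0$. All shares on a costly edge are positive. On any other edge, all costs and shares are zero.

**Lemma 8.** *On every costly edge, whenever the loads involved are at most $M$,*
$$x_e(0,b+1)<\delta\,x_e(0,b),\tag{4}$$
$$\delta\,x_e(a+1,b)\le x_e(a,b).\tag{5}$$

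*Proof.* We have $x_e(0,b)=\kappa_b\delta^bc_e(1)$ for every $b\ge0$. As $\kappa_{b+1}<\kappa_b$, inequality (4) follows.

For (5), we first check that $x_e(b,b)\le\kappa_bc_e(1)$. This holds with equality if $(e,2b+1)$ is not regular. Otherwise, since $b(b+1)\le M^2$,
$$x_e(b,b)\le\frac{c_e(2b+1)}{b+1}\le\Big(2-\frac1{b+1}\Big)c_e(1)\le\kappa_bc_e(1).$$
Thus for $a<b$ we have $x_e(a+1,b)\le\kappa_b\delta^{b-a-1}c_e(1)=x_e(a,b)/\delta$.

For $a\ge b$, each of the last three cases gives $x_e(a,b)\ge c_e(1)/(2M)$, while $x_e(a+1,b)\le3Mc_e(1)$. The choice of $\delta$ yields (5). $\square$

**Lemma 9.** *The Ladder protocol is stable.*

*Proof.* A single player always has a best path, so let $n\ge2$. Place everybody on $O=\mathrm{OPT}(n)$. Each share on $e\in O$ is at most
$$\max\Big\{2\delta c_e(1),\ \frac{c_e(n)}{\lceil n/2\rceil}\Big\}\le\frac{2c_e(n)}n.$$
A player who moves to $Q$ therefore saves at most
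$$\tfrac2n\,c(O\setminus Q,n)\le\tfrac2n\,c(Q\setminus O,n)\le2c(Q\setminus O,1).$$
The right-hand side is what she pays on her new edges. $\square$

**Lemma 10.** *In every equilibrium of the Ladder protocol, all players use the same set of costly edges.*

*Proof.* Suppose not. Let $P$ be the set of costly edges used by player 1. Let $j\ge2$ be the first player whose set $Q$ of costly edges differs from $P$. Write $b_e$ for the number of users of $e$ among players $j+1,\dots,n$.

All of the players $1,\dots,j-1$ use every edge of $P\setminus Q$, and none of them uses an edge of $Q\setminus P$. If player $j$ copies player $j-1$, or conversely, the shares on $P\cap Q$ do not change. Neither move is profitable, so
$$\sum_{e\in Q\setminus P}x_e(0,b_e)\le\sum_{e\in P\setminus Q}x_e(j-1,b_e)$$
and
$$\sum_{e\in P\setminus Q}x_e(j-2,b_e)\le\sum_{e\in Q\setminus P}x_e(0,b_e+1).\tag{6}$$
Multiply the first inequality by $\delta$, and then apply (5) and (6). This gives
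$$\delta\sum_{e\in Q\setminus P}x_e(0,b_e)\le\sum_{e\in Q\setminus P}x_e(0,b_e+1).$$
By (4), this forces $Q\setminus P=\emptyset$. The right-hand side of (6) is then zero. Shares on costly edges are positive, so $P\setminus Q=\emptyset$ as well, contradicting $P\ne Q$. $\square$

**Theorem 11.** *Consider symmetric games with non-decreasing concave costs and a finite universe of players, on any graph or any common strategy family. The Ladder protocol is stable and has PoA at most $2$. If $n\ge2$, every equilibrium satisfies $\hat C(\mathbf S)=C(\mathbf S)=\phi(n)$, so the PoA is exactly $1$.*

*Proof.* Stability is Lemma 9. A single player pays $2\phi(1)$ in equilibrium.

Let $n\ge2$ and consider an equilibrium. Let $P$ be the common set of costly edges given by Lemma 10, and let $O$ be the set of costly edges of $\mathrm{OPT}(n)$. Player $n$ pays $3c_e(n)$ on each $e\in P\setminus O$. She does not gain by moving to $\mathrm{OPT}(n)$, so
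$$3c(P\setminus O,n)\le2c(O\setminus P,1)\le2c(O\setminus P,n)\le2c(P\setminus O,n),$$
where the last step uses the optimality of $\mathrm{OPT}(n)$. Hence $P\subseteq O$, and $(e,n)$ is regular for every $e\in P$. It follows that $\hat C(\mathbf S)=C(\mathbf S)=c(P,n)\le\phi(n)$. Lemma 1 gives equality. $\square$

## 6 Directed Acyclic Graphs with Overcharging

The factor $2$ in Theorem 11, as in [3], is the surcharge on a lone player. On DAGs we can replace it by any $\alpha\ge1$. We modify Never-Walk-Alone in two ways. First, walking alone is made prohibitively expensive outside $\mathrm{OPT}(1)$. Second, the target paths give up every part that a follower would still abandon for $\mathrm{OPT}(1)$.

Fix $\alpha\ge1$ and $\varepsilon>0$. If $\phi(1)=0$, then $\phi(n)=0$ for all $n$, and every equilibrium of the Ladder protocol has total charge zero. We therefore assume $\phi(1)>0$.

### 6.1 Structure of the Target Paths

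We define a new plan. Let $P_1=\mathrm{OPT}(1)$, and consider a load $\ell\ge2$. Since $G$ is acyclic, $\mathrm{OPT}(\ell)$ and $P_1$ visit their common vertices in the same order. Between two consecutive common vertices, they either use the same edge or use edge-disjoint subpaths $X\subseteq\mathrm{OPT}(\ell)$ and $Y\subseteq P_1$. In the latter case we call $X$ a *detour* and $Y$ its *bypass*. We *keep* the detour if
$$c(X,\ell)\le\alpha(\ell-1)\,c(Y,1).\tag{7}$$
Let $P_\ell$ be obtained from $\mathrm{OPT}(\ell)$ by replacing each detour that is not kept with its bypass.

**Lemma 12.** *For every $\ell\ge2$, the following hold.*

1. *$c(P_\ell,\ell)\le\max\big\{1,\frac{\ell}{\alpha(\ell-1)}\big\}\,\phi(\ell)$.*
2. *Every $s$–$t$ path contained in $P_\ell\cup P_1$ arises from $P_\ell$ by replacing some kept detours with their bypasses.*

*Proof.* A replaced detour violates (7), so
$$c(Y,\ell)\le\ell\,c(Y,1)\le\frac{\ell}{\alpha(\ell-1)}\,c(X,\ell).$$
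Summing over the pieces of the path proves the first claim.

For the second claim, $P_\ell\cup P_1$ is a chain of blocks that meet only at the common vertices of $\mathrm{OPT}(\ell)$ and $P_1$. Each block is either a single subpath of $P_1$, or a kept detour together with its bypass. A detour and its bypass share no inner vertex. $\square$

### 6.2 A Leader-based Protocol with a Smaller Surcharge

**Protocol Definition.** Set
$$q=|V|,\qquad \eta=\frac{\varepsilon\,\phi(1)}{2q(q+M)},\qquad H=\alpha\,c(E,M)+2q\eta.$$
A *lone user* of $e$ pays $\alpha c_e(1)+2q\eta$ if $e\in P_1$, and pays $H$ otherwise. In both cases the charge lies in $[2q\eta,H]$.

At a load $2\le\ell\le M$, each *follower* pays
$$\zeta_e(\ell)=\eta_{e,\ell}+\begin{cases}c_e(\ell)/(\ell-1)&\text{if }e\in P_\ell,\\ qH&\text{otherwise.}\end{cases}$$
The numbers $\eta_{e,\ell}\in(\eta,2\eta)$ are chosen so that distinct sets of pairs $(e,\ell)$ have distinct sums of $\zeta$-values. This is possible because only finitely many hyperplanes must be avoided.

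The *leader's* share follows [3]. Let $\omega_v\in\{1,\dots,q\}$ be the position of $v$ in a topological order. For $e=(u,v)$, put $d_e=\eta(\omega_v-\omega_u)/q\in(0,\eta)$. Paths with the same endpoints have the same total $d$-weight. At a load $\ell\ge2$ the leader pays
$$\tau_e(\ell)=d_e-\mu\,\zeta_e(\ell),$$
where $\mu>0$ is small enough that all these values are non-negative.

Thus $0\le\tau_e(\ell)<\eta<\zeta_e(\ell)$. The shares always cover the cost of the edge.

**Lemma 13.** *For $n\ge2$, the profile in which all players use $P_n$ is an equilibrium.*

*Proof.* On any subpath $X$ of $P_n$, each player pays at most $c(X,n)/(n-1)+2q\eta$. In particular she pays at most $H$ in total, so she cannot gain from a path with an edge outside $P_n\cup P_1$.

By Lemma 12, any other deviation replaces some kept detours with their bypasses. She is alone on each such bypass $Y$ and pays at least $\alpha c(Y,1)+2q\eta$ there. By (7), this is at least her payment on the corresponding detour. $\square$

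**Lemma 14.** *For $n\ge2$, there is no other equilibrium.*

*Proof.* Let $\mathbf S$ be an equilibrium.

**All players use one path $P\ne P_n$.** Some edge of $P$ lies outside $P_n$, so player 2 pays more than $qH$. If she moves to $P_n$, each of its edges has load $1$ or $n$, and she pays at most $H$ on it. Since $P_n$ has fewer than $q$ edges, she gains, a contradiction.

**The players use at least two paths.** We adapt the argument of [3, Lemma 9]. Player 1 would pay less than $q\eta$ by copying player 2. Hence she is not alone on any edge.

Let $v$ be the first vertex of $S_1$ that some player enters through an edge outside $S_1$. Such a vertex exists: on any path different from $S_1$, the last edge outside $S_1$ ends on $S_1$. Let $A$ be the part of $S_1$ from $s$ to $v$, and let $B$ be the corresponding part of that player's path.

Some player $y\ne1$ uses the last edge of $A$. Before $v$, vertices of $S_1$ are entered only through edges of $S_1$. Tracing the path of $y$ backwards therefore shows that she uses all of $A$.

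By acyclicity, neither player 1 nor player $y$ uses an edge of $B\setminus A$, and each of them can replace $A$ with $B$. Player $y$ is a follower on $A$. After this replacement she would pay at most $\zeta_e(\ell_e+1)$ on each $e\in B\setminus A$. Since she does not gain,
$$\sum_{e\in A\setminus B}\zeta_e(\ell_e)\le\sum_{e\in B\setminus A}\zeta_e(\ell_e+1).$$
The two sums range over distinct sets of pairs, so the inequality is strict. The sets $A\setminus B$ and $B\setminus A$ have equal $d$-weight, and hence
$$\sum_{e\in A\setminus B}\tau_e(\ell_e)>\sum_{e\in B\setminus A}\tau_e(\ell_e+1).$$
Thus player 1 gains by replacing $A$ with $B$, a contradiction. $\square$

**Theorem 15.** *Consider symmetric games with non-decreasing concave costs on a directed acyclic graph, with a finite universe of players. For every $\alpha\ge1$ and $\varepsilon>0$ there is a stable resource-aware protocol with overcharging whose equilibria satisfy*
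$$
\hat C(\mathbf S)\le\begin{cases}(\alpha+\varepsilon)\,\phi(1)&\text{if }n=1,\\[3pt] \Big(\max\big\{1,\frac{n}{\alpha(n-1)}\big\}+\varepsilon\Big)\phi(n)&\text{if }n\ge2.\end{cases}
$$
*In particular, $\alpha=\sqrt2$ gives a PoA of at most $\sqrt2+\varepsilon$, and of at most $1+\varepsilon$ when $n\ge4$.*

*Proof.* The case $\phi(1)=0$ was handled at the start of the section. Otherwise we use the protocol above.

A single player has a best path, and it costs her no more than $P_1$ does. Her payment is thus at most $\alpha\phi(1)+2q^2\eta\le(\alpha+\varepsilon)\phi(1)$.

For $n\ge2$, Lemmas 13 and 14 show that the unique equilibrium places everybody on $P_n$. Its total charge is at most
$$c(P_n,n)+2qM\eta\le c(P_n,n)+\varepsilon\phi(n),$$
and Lemma 12 gives the stated bound. For $\alpha=\sqrt2$, the ratio $n/(\alpha(n-1))$ is at most $\sqrt2$ when $n\ge2$, and is less than $1$ when $n\ge4$. $\square$
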